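# A Constant-Overhead Reduction from $k$-Median with Outliers to $k$-Median

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $k$-median with outliers problem, up to $\ell$ points may be discarded before the clustering cost is measured. Known reductions to $k$-median that lose only a factor $1+\varepsilon$ solve exponentially many outlier-free instances, the best bound being $(k/\ell+1/\varepsilon)^{O(\ell)}$. We show that $O(1/\varepsilon)$ instances suffice, for all $k$ and $\ell$. Each instance is obtained by deleting $\ell$ points. For constant $\varepsilon$, the instances are found deterministically in $2^{O(\ell)}n^{O(1)}$ time, or with randomization in $2^{O(\ell)}k^{O(1)}n$ time. Under Gap-ETH, this dependence on $\ell$ is optimal. For small $\varepsilon$, we give a second deterministic reduction with $k^2(2/\varepsilon)^{O(\ell)}$ instances. Both reductions extend to $k$-means.

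## Introduction

The *$k$-median* ($k$-MED) problem asks for at most $k$ centers in a metric space that minimize the total distance from the input points to their nearest centers. A few remote points can dominate this sum and pull centers away from the rest of the data. Charikar et al. (2001) therefore introduced *$k$-median with outliers* ($k$-MEDOUT).

**Definition 1 ($k$-MEDOUT)** *An instance consists of a set $P$ of points and a set $F$ of possible center locations in a metric space with distance $d$, together with integers $k\in[1,|F|]$ and $\ell\in[0,|P|)$. The task is to choose $O\subseteq P$ with $|O|\le\ell$ and $C\subseteq F$ with $|C|\le k$ minimizing $\sum_{p\in P\setminus O}d(p,C)$. We write $\mathrm{opt}$ for the minimum and put $n=|P\cup F|$.*

Constant-factor approximations are known for this problem (Chen 2008; Krishnaswamy, Li, and Sandeep 2018; Gupta, Moseley, and Zhou 2021). They are designed specifically for outliers, so they do not automatically benefit from progress on $k$-MED in general metrics (Buhai et al. 2026; OpenAI 2026) or in special ones (Byrka et al. 2026).

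A black-box reduction transfers such progress. It lists candidate outlier sets, runs an $\alpha$-approximation for $k$-MED after deleting each of them, and keeps the best result. The number of calls is its *overhead*. Let $\mathrm{opt}_k(S)$ be the optimal $k$-MED cost of $S\subseteq P$ with centers in $F$. We call $O\subseteq P$ *$\varepsilon$-good* if
$$|O|\le \ell\quad\text{and}\quad \mathrm{opt}_k(P\setminus O)\le(1+\varepsilon)\,\mathrm{opt}.$$
A list containing an $\varepsilon$-good set yields the ratio $\alpha(1+\varepsilon)$. Table 1 shows the known overheads.

| Overhead | Deterministic | Ref. |
|---|---|---|
| $O(n^\ell)$ | Yes | Enumeration |
| $((k+\ell)/\varepsilon)^{O(\ell)}n^{O(1)}$ | No | Agrawal et al. (2023) |
| $((k+\ell)/\varepsilon)^{O(\ell)}$ | No | Jaiswal and Kumar (2023) |
| $(k/\ell+1/\varepsilon)^{O(\ell)}$ | No | Zhang et al. (2026) |
| $k^2(2/\varepsilon)^{O(\ell)}$ | Yes | Theorem 2 |
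| $O(1/\varepsilon)$, after $2^{c_\varepsilon\ell}n^{O(1)}$ preprocessing | Yes | Theorem 1 |

*Table 1: Number of calls to the outlier-free algorithm.*

### Our Results

Let `Clustering` be an $\alpha$-approximation algorithm for $k$-MED. Let $T$ bound its running time, including evaluation of its solution, on any instance obtained by deleting $\ell$ points from $P$. We assume $\ell\ge1$ and $\varepsilon\in(0,1)$ throughout. Our main result removes both $k$ and $\ell$ from the overhead.

**Theorem 1** *A deterministic reduction gives an $\alpha(1+\varepsilon)$-approximation for $k$-MEDOUT in time*
$$O(1/\varepsilon)\cdot T+2^{c_\varepsilon\ell}n^{O(1)},\qquad\text{where } c_\varepsilon=2^{O(1/\varepsilon)}.$$
*A randomized version, which succeeds with probability at least $2/3$, replaces the second term by $2^{c_\varepsilon\ell}k^{O(1)}n$.*

Zhang et al. (2026) state their theorem for constant $\varepsilon$. In that setting, Theorem 1 turns an overhead of $(2+k/\ell)^{O(\ell)}$ into a constant. The remaining exponential term is additive, and its base does not depend on $k$. The constant $c_\varepsilon$ is large, so we also give a reduction with a mild dependence on $\varepsilon$.

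**Theorem 2** *A deterministic reduction gives an $\alpha(1+\varepsilon)$-approximation for $k$-MEDOUT in time $\tau\cdot(T+O(\ell))+O(n(k+\ell/\varepsilon))$, where $\tau=k^2(2/\varepsilon)^{O(\ell)}$.*

Since $k\le(1+k/\ell)^\ell$, this overhead stays within the bound of Zhang et al. for all $\varepsilon\le1/2$, while $k$ now enters only quadratically. Neither reduction changes the metric, which gives the following consequence.

**Corollary 1** *Consider a class of instances closed under deleting points of $P$. For constant $\varepsilon$, a polynomial-time $\alpha$-approximation for $k$-MED on this class yields a polynomial-time $\alpha(1+\varepsilon)$-approximation with $O(\log n)$ outliers, for every $k$.*

The previous overhead in this regime is $n^{O(\log n)}$. Finally, the exponential preprocessing cannot be avoided by any reduction that lists its candidates in advance, as all those in Table 1 do.

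**Theorem 3** *Under Gap-ETH, there is a constant $\varepsilon_0>0$ such that no algorithm running in $2^{o(\ell)}n^{O(1)}$ time always outputs a list containing an $\varepsilon_0$-good set.*

We also extend both reductions to $k$-means (Theorem 4). This answers the questions of Zhang et al. about derandomization and about the $k$-means objective.

### Comparison with Earlier Work

Agrawal et al. (2023) enumerate the outliers inside a coreset. Jaiswal and Kumar (2023) and Zhang et al. (2026) find points close to the optimal outliers, which the latter call *anchor points*, and guess how many outliers lie near each. Theorem 2 keeps this idea. It selects the anchors by farthest-first traversal and shows by an exchange argument that $O(\ell/\varepsilon)$ of them, plus one guessed anchor, are enough. Jiang and Zhou (2026) give a reduction with a single call, but it loses a constant factor and requires every optimal cluster to be larger than $\ell$ by a constant factor.

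Theorem 1 compares candidate outlier sets without clustering the remaining points. At a suitable radius $r$, only $O(\varepsilon\,\mathrm{opt}/r)$ points are farther than $r$ from the optimal centers. We show that, up to a small error, the treatment of these points affects the others only through the number of centers it leaves for them. For each of $O(1/\varepsilon)$ cost levels, it then suffices to keep the treatment that leaves the most centers.

Several ingredients have precedents. The observation that clusters are either isolated or cheap to close comes from work on stable instances (Awasthi, Blum, and Sheffet 2010; Cohen-Addad et al. 2025). Extracting induced three-vertex paths is the standard greedy method for cluster vertex deletion. Jiang (2026) partitions the points into cells, concentrates the inliers by exchanges, and applies color coding and dynamic programming to obtain a $(9+\varepsilon)$-approximation for $k$-means with outliers. Our dynamic program is similar in spirit, but it computes only a partial solution, which must fit an unknown optimal one with loss $1+\varepsilon$.

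## Preliminaries

Distance queries and arithmetic take unit time. Let $[i]=\{1,\dots,i\}$, $d(p,\emptyset)=\infty$, and $\mathrm{ball}(p,r)=\{x\in P:d(p,x)\le r\}$. Padding an $\varepsilon$-good set to size $\ell$ keeps it $\varepsilon$-good.

Fix an optimal solution $(O^*,C^*)$ with $|O^*|=\ell$, and call the points of $P\setminus O^*$ *inliers*. For every $p\in P$, fix a nearest center $c^*(p)\in C^*$ and put $d^*(p)=d(p,C^*)$.

**Definition 2** *Given $r\ge0$, a point $p\in P$ is* near *if $d^*(p)\le r$ and* far *otherwise. For an integer $N\ge\ell$, the pair $(r,N)$ is* valid *if at most $N$ points are far.*

Farthest-first traversal (Gonzalez 1985) picks *anchors* $a_1,a_2,\dots\in P$. The first is arbitrary, and $a_{j+1}$ attains $\rho_j=\max_{p\in P}d(p,\{a_1,\dots,a_j\})$. Thus $a_1,\dots,a_{j+1}$ are pairwise at distance at least $\rho_j$. Assigning each point to a nearest anchor among the first $j$ partitions $P$ into *cells* $V_a$. The first $j$ anchors and all $j$ partitions take $O(nj)$ time to compute.

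**Lemma 1** *If $(r,N)$ is valid and $\kappa=\min\{k+N,|P|\}$, then $\rho_\kappa\le2r$.*

**Proof** Otherwise $\kappa<|P|$, and there are $k+N+1$ anchors pairwise more than $2r$ apart. At least $k+1$ of them are near, so two are within $r$ of the same center, a contradiction. □

We use two known results.

**Lemma 2 (Jain and Vazirani 2001; Chen 2009; Wei 2016)** *$k$-MED has a deterministic $O(1)$-approximation running in $n^{O(1)}$ time. It also has a randomized $O(1)$-approximation that runs in $k^{O(1)}n$ time and succeeds with probability at least $2/3$.*

The second algorithm is the usual composition. One finds a bicriteria solution with $O(k)$ centers in $O(nk)$ time, moves the points to these centers, keeps the nearest location of each center, and approximates the resulting small weighted instance.

**Lemma 3 (Alon, Yuster, and Zwick 1995)** *In deterministic time $2^{O(m)}q^{O(1)}$, one can construct a family of maps $[q]\to[m]$ such that every subset of $[q]$ of size at most $m$ is mapped injectively by some member.*

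## The Anchor-Based Reduction

This section proves Theorem 2, which also supplies the estimate of $\mathrm{opt}$ needed for Theorem 1. The idea behind Algorithm 1 is that a solution discarding a whole cell can instead discard a smaller cell and move the center that served it.

> **Algorithm 1: Enumerating marked cells**
>
> **Input:** An instance, $\varepsilon$, and `Clustering`. **Output:** A solution.
>
> 1. Set $N\leftarrow\ell+\lceil13\ell/\varepsilon\rceil$ and $\kappa\leftarrow\min\{k+N,|P|\}$. Fix an order of $P$.
> 2. For each $j\in[\kappa]$:
>    - Form the cells of the first $j$ anchors. Mark the $N$ anchors farthest from $F$ and the $4N$ anchors with the smallest cells. If $j\le4N$, mark all anchors.
>    - For each set of marked anchors whose cells hold at most $\ell$ points in total, and for each anchor $a$, let $O$ be the union of those cells. Add the points of $V_a$ in order, and then arbitrary points, stopping when $|O|=\ell$. Run `Clustering` on $P\setminus O$.
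> 3. Return the cheapest solution found.

**Proof (of Theorem 2)** We first show that some enumerated set is $\varepsilon$-good. Put $r=\varepsilon\,\mathrm{opt}/(13\ell)$. At most $13\ell/\varepsilon$ inliers are far, so $(r,N)$ is valid. Consider the least $j$ with $\rho_j\le4r$, which is at most $\kappa$ by Lemma 1. The first $j$ anchors are pairwise more than $4r$ apart, and hence
$$\mathrm{ball}(a,2r)\subseteq V_a\subseteq \mathrm{ball}(a,4r).$$

*Step 1: discarding whole cells.* List the cells by non-increasing $d^*(a)$, with the points of each cell in the fixed order. Let $O_1$ be the first $\ell$ points of this list. It consists of whole cells followed by a nonempty prefix of a last cell $V_{a_0}$.

Match $O^*\setminus O_1$ bijectively to $O_1\setminus O^*$. If $p$ is matched to $p'$, then $p'$ precedes $p$ in the list, so $d^*(p)\le d^*(p')+8r$. Therefore $(O_1,C^*)$ costs at most $\mathrm{opt}+8r\ell$.

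*Step 2: passing to marked cells.* Let $A'$ be the set of unmarked anchors $a\ne a_0$ with $V_a\subseteq O_1$. Then $|A'|\le\ell$. Every $a\in A'$ has $d(a,F)\le r$, since otherwise $a$ and $N$ marked anchors would all be far.

If $A'\neq\emptyset$, then $j>4N$. From the $4N$ anchors with the smallest cells, exclude

- the far anchors,
- the anchors whose cells meet $O_1$, and
- the near anchors $b$ such that $c^*(b)=c^*(p)$ for some far point $p$.

Near anchors have distinct nearest centers, so each rule excludes at most $N$ anchors. At least $N\ge\ell$ remain, and we assign a distinct remaining anchor $b(a)$ to each $a\in A'$. Any point $p$ with $c^*(p)=c^*(b(a))$ is near, so it lies in $\mathrm{ball}(b(a),2r)\subseteq V_{b(a)}$.

For every $a\in A'$, discard $V_{b(a)}$ instead of $V_a$, and replace $c^*(b(a))$ by the location nearest to $a$. The new outlier set $O_2$ has size at most $\ell$, because $|V_{b(a)}|\le|V_a|$. Points outside $O_1\cup O_2$ keep their centers, and each point of $O_1\setminus O_2$ pays at most $5r$. The cost is thus at most $\mathrm{opt}+13r\ell=(1+\varepsilon)\mathrm{opt}$. Since $O_2$ consists of marked cells and a prefix of $V_{a_0}$, some enumerated set contains it.

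We now bound the running time. As $N\le15\ell/\varepsilon$, the number of sets considered is at most
$$\kappa^2\sum_{i\le\ell}\binom{5N}{i}\le\kappa^2\left(\frac{5eN}{\ell}\right)^{\ell}=k^2(2/\varepsilon)^{O(\ell)}.$$
Each takes $O(\ell)$ time to form. The cells, the distances from the anchors to $F$, and the marks take $O(n\kappa)$ time in total. □

## The Algorithm for Identifying Blocks

Given $r>0$ and $N$, Algorithm 2 splits $P$ into three parts: a small exceptional set $B$, a family of tight and separated *blocks*, and a remainder $W$. We will see that a small change to $C^*$ puts a center close to every point of $W$.

A *wedge* is a triple of points $x,y,z$ with $d(x,y)\le2r$, $d(y,z)\le2r$, and $d(x,z)>2r$. On a set without wedges, being within distance $2r$ is an equivalence relation.

> **Algorithm 2: Identifying blocks**
>
> **Input:** An instance, $r$, and $N$. **Output:** $B$, $W$, and the blocks, or failure.
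>
> 1. Form the cells of the first $\min\{k+N,|P|\}$ anchors. Let $D_0$ be the union of the cells with more than $N$ points.
> 2. Set $B\leftarrow\{p\in P\setminus D_0:d(p,F)>r\}$. If $|B|>N$, report failure.
> 3. Set $D_1\leftarrow P\setminus(D_0\cup B)$ and $S\leftarrow\emptyset$.
> 4. While $D_1\ne\emptyset$ and fewer than $2N$ wedges have been extracted:
>    - Move a point $p\in D_1$ minimizing $|\mathrm{ball}(p,2r)|$ from $D_1$ to $S$.
>    - If $S$ contains a wedge, extract one by moving its three points from $S$ to $B$.
> 5. Split $S$ into equivalence classes. The blocks are the classes at distance more than $10r$ from $D_0\cup D_1$.
> 6. Let $W$ consist of $D_0\cup D_1$ and the other classes.

Balls are always taken in the whole of $P$. Any wedge created in step 4 contains the new point, so $S$ has no wedge after each iteration and step 5 is well defined. From now on, $B$ and $D_1$ denote the final sets.

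**Lemma 4** *Algorithm 2 runs in $(kN)^{O(1)}n$ time and does not fail when $(r,N)$ is valid. Whenever it does not fail:*

1. *$|B|\le7N$, and the blocks contain at most $(k+N)N$ points in total.*
2. *Each block $Q$ has diameter at most $2r$. Each $p\in Q$ satisfies $d(p,F)\le r$ and $\mathrm{ball}(p,2r)\subseteq Q\cup B$.*

**Proof** We have $|P\setminus D_0|\le(k+N)N$. After step 1, only distances from these points are needed, which gives the time bound. The points selected in step 2 are far, so the algorithm cannot fail on a valid pair. Step 4 adds at most $6N$ points to $B$. Part 2 follows from steps 2 and 5. □

If the loop stops early, the extracted wedges show that many small optimal clusters lie close to one another. Closing some of them frees enough centers to cover $D_1$.

**Lemma 5** *If $(r,N)$ is valid, there are $C'\subseteq F$ with $|C'|\le k$ and $U\subseteq P$ with $|U|\le2N$ such that:*

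1. *$d(p,C')\le d^*(p)+4r$ for all $p\in P$.*
2. *$d(p,C')\le d^*(p)\le r$ for all $p\in P\setminus U$.*
3. *Every point of $W$ is within $21r$ of a center of $C'$ whose distance from every block exceeds $r$.*

**Proof** We first construct $C'$ and $U$ satisfying parts 1 and 2, with $d(x,C')\le7r$ for all $x\in D_1$. If $D_1=\emptyset$, take $C'=C^*$ and let $U$ be the set of far points.

Suppose $D_1\ne\emptyset$, and let $s=\min_{x\in D_1}|\mathrm{ball}(x,2r)|$. The algorithm extracted $2N$ disjoint wedges, and at least $N$ of them contain only near points. Let $K$ be the set of centers $c^*(x)$ of the points $x$ in these near wedges. Each such $x$ has $|\mathrm{ball}(x,2r)|\le s$, by the order of processing. Hence at most $s$ points lie within $r$ of any center of $K$. Since $K$ covers at least $3N$ points within distance $r$, we get $|K|\ge3N/s$.

Join two centers of $K$ when their distance is at most $4r$. For a near wedge $x,y,z$, the centers $c^*(x)$ and $c^*(z)$ are distinct, and both are within $4r$ of $c^*(y)$. So this graph has no isolated vertex. Two-color a spanning tree of each component, and let $K'$ be the larger color class. Then $|K'|\ge N/s$, and every center of $K'$ is within $4r$ of a center of $K\setminus K'$.

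Let $Y$ be a maximal subset of $\{x\in D_1:d^*(x)>3r\}$ with pairwise distances greater than $4r$. The sets $\mathrm{ball}(y,2r)$ for $y\in Y$ are disjoint, contain only far points, and have size at least $s$. Thus $|Y|\le N/s$.

Obtain $C'$ from $C^*$ by removing $|Y|$ centers of $K'$ and adding the location nearest to each $y\in Y$. This location is within $r$ of $y$ by step 2. Let $U$ consist of the far points and the points within $r$ of a removed center. Then $|U|\le N+s|Y|\le2N$. Part 1 holds because every removed center has a retained center within $4r$. Part 2 holds because points outside $U$ are near and keep their centers. A point $x\in D_1$ either has $d^*(x)\le3r$ or is within $4r$ of $Y$, so $d(x,C')\le7r$.

It remains to prove part 3. By Lemma 1, each cell in $D_0$ has diameter at most $4r$, and it contains a near point. Part 1 therefore gives $d(x,C')\le9r$ for $x\in D_0$. Any $p\in W$ is within $12r$ of some $x\in D_0\cup D_1$. The center of $C'$ nearest to $x$ is within $21r$ of $p$, and its distance from every block exceeds $10r-9r=r$. □

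## The Block-Based Algorithm for the $k$-MEDOUT Problem

We now describe partial solutions that account only for $B$ and a few blocks. Every other point is presumed to have a center within $21r$, so it can stand in for that center.

**Definition 3 (Plan)** *A plan $\Pi=(\mathcal Z,H,O,\phi)$ consists of*

- *a set $\mathcal Z$ of at most $2N$ blocks, which determines the* active set *$R=B\cup\bigcup_{Q\in\mathcal Z}Q$,*
- *a set $H\subseteq F$, and a set $O\subseteq R$ with $|O|\le\ell$, and*
- *a map $\phi:R\to H\cup(P\setminus R)$ that is constant on each block of $\mathcal Z$.*

*Its* units *are the blocks in $\mathcal Z$ and the singletons of $B$. Its* balance *and* value *are*
$$\mathrm{bal}(\Pi)=|H|-|\mathcal Z|,\qquad \mathrm{val}(\Pi)=\sum_{p\in R\setminus O}\bigl(d(p,\phi(p))+21r\bigr).$$

The balance counts the centers that the plan opens, minus one for each block that gives up its own center. Plans can be optimized exactly.

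**Lemma 6** *Given $\Lambda$ and an output of Algorithm 2, one can find a plan of minimum balance among those of value at most $\Lambda$, or report that none exists, in deterministic time $2^{O(N)}k^{O(1)}n$.*

**Proof** A plan has at most $9N$ units. After dropping unused centers, we may assume $|H|\le9N$. At most $11N$ blocks belong to $\mathcal Z$ or contain a value of $\phi$. Use Lemma 3 to color the blocks with $11N$ colors, and try every coloring together with every set $J$ of at most $2N$ colors.

For one such choice, the *slots* are the colors in $J$ and the points of $B$. The *options* of a color are its blocks, and the only option of a point is its singleton. Each location in $F$ is a *target* of price 1. Each point of $W$, and each point of a block whose color is outside $J$, is a target of price 0.

Choose an option and a target for every slot, and discard at most $\ell$ points of the chosen options. The result is a plan, because targets of price 0 are never active. Its balance is the total price of the distinct targets used, minus $|J|$. Conversely, every plan without unused centers arises in this way under a coloring that is injective on its at most $11N$ relevant blocks.

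Let $g(t,\Sigma,o)$ be the least value of sending a set $\Sigma$ of slots to target $t$ with at most $o$ discarded points. For a single slot, try every option and discard up to $o$ of its points, farthest from $t$ first. For larger $\Sigma$, split off one slot and try all divisions of $o$.

Number the targets $t_1,t_2,\dots$, with prices $\pi_1,\pi_2,\dots$. Let $G(j,\Sigma,h,o)$ be the least value of serving $\Sigma$ by the first $j$ targets, with total price at most $h$ and at most $o$ discarded points. Entries with $h<0$ are infinite. For $j=0$ and $h\ge0$, the entry is $0$ if $\Sigma=\emptyset$ and infinite otherwise. For $j\geq1$, it is the smaller of $G(j-1,\Sigma,h,o)$ and
$$\min_{\emptyset\ne\Sigma'\subseteq\Sigma,\ 0\le o'\le o}\ \bigl\{G(j-1,\Sigma\setminus\Sigma',h-\pi_j,o-o')+g(t_j,\Sigma',o')\bigr\}.$$

Take the least $h\le9N$ for which the entry with all targets, all slots, and $o=\ell$ is at most $\Lambda$. Then minimize $h-|J|$ over all choices and recover the plan by backtracking. There are $2^{O(N)}k^{O(1)}$ choices, at most $9N$ slots, and at most $2n$ targets. Together with Lemma 4 and $\ell\le N$, this gives the time bound. □

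The next lemma is the core of the reduction. The optimal solution induces a plan, and any plan with no larger balance can take its place.

**Lemma 7** *If $(r,N)$ is valid, there is a plan $\Pi^*$ whose active set $R^*$ has at most $9N$ points, such that*
$$\mathrm{val}(\Pi^*)\le\sum_{p\in R^*\setminus O^*}\bigl(d^*(p)+50r\bigr).\tag{1}$$
*Moreover, every plan $\Pi=(\mathcal Z,H,O,\phi)$ with $\mathrm{bal}(\Pi)\le\mathrm{bal}(\Pi^*)$ satisfies*
$$\mathrm{opt}_k(P\setminus O)\le\mathrm{val}(\Pi)+2N\cdot21r+\sum_{p\text{ near}}d^*(p).\tag{2}$$

**Proof** Take $C'$ and $U$ from Lemma 5. Let $\mathcal Z^*$ be the set of blocks contained in $U$. Then $|\mathcal Z^*|\le2N$, and its active set $R^*\subseteq B\cup U$ has at most $9N$ points. Let $C_{\rm in}$ be the set of centers of $C'$ within $21r$ of $P\setminus R^*$, and put $H^*=C'\setminus C_{\rm in}$.

In each unit, choose a point $x$ and a center $c\in C'$ nearest to it. If $c\in H^*$, let $\phi^*$ map the unit to $c$. Otherwise, let $\phi^*$ map it to a point of $P\setminus R^*$ within $21r$ of $c$. For every $p$ in the unit,
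$$d(p,\phi^*(p))\le2r+d(x,C')+21r\le d(p,C')+25r\le d^*(p)+29r,$$
where the first two steps use the diameter bound of Lemma 4 and the last uses Lemma 5(1). Hence $\Pi^*=(\mathcal Z^*,H^*,O^*\cap R^*,\phi^*)$ satisfies (1).

We next associate a location with each block. For $Q\notin\mathcal Z^*$, choose $x_Q\in Q\setminus U$ and a center $c_Q\in C'$ within $r$ of it, which exists by Lemma 5(2). Then $c_Q\in C_{\rm in}$, and Lemma 4 gives
$$\{p\in P:d(p,c_Q)\le r\}\subseteq\mathrm{ball}(x_Q,2r)\subseteq Q\cup B.\tag{3}$$
In particular, the centers $c_Q$ are distinct. For $Q\in\mathcal Z^*$, choose $f_Q\in F$ within $r$ of a point of $Q$.

Given $\Pi$ with active set $R$, define
$$\widehat C=\bigl(C_{\rm in}\setminus\{c_Q:Q\in\mathcal Z\setminus\mathcal Z^*\}\bigr)\cup\{f_Q:Q\in\mathcal Z^*\setminus\mathcal Z\}\cup H.$$
Its size satisfies
$$|\widehat C|\le|C'|-|H^*|-|\mathcal Z\setminus\mathcal Z^*|+|\mathcal Z^*\setminus\mathcal Z|+|H|=|C'|+\mathrm{bal}(\Pi)-\mathrm{bal}(\Pi^*)\le k.$$
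We bound the distances to $\widehat C$ in three steps.

(a) *If $p\in P\setminus R$, then $d(p,\widehat C)\le21r$.* For $p\in W$, the center given by Lemma 5(3) belongs to $C_{\rm in}$ and differs from every $c_Q$, so it belongs to $\widehat C$. Otherwise $p$ lies in a block $Q\notin\mathcal Z$. Then $\widehat C$ contains $c_Q$ or $f_Q$, which is within $3r$ of $p$.

(b) *If $p\in R$, then $d(p,\widehat C)\le d(p,\phi(p))+21r$.* Either $\phi(p)\in H\subseteq\widehat C$, or (a) applies to $\phi(p)$.

(c) *If $p\in P\setminus(R\cup U)$, then $d(p,\widehat C)\le d^*(p)\le r$.* By Lemma 5(2), some $c\in C'$ has $d(p,c)\le d^*(p)\le r$. Since $p\notin B\cup U$, we have $p\notin R^*$, so $c\in C_{\rm in}$. If $c=c_Q$ for some $Q\in\mathcal Z\setminus\mathcal Z^*$, then (3) would put $p$ in $R$. Hence $c\in\widehat C$.

Summing (b) over $R\setminus O$, (a) over $U\setminus R$, and (c) over $P\setminus(R\cup U)$ gives (2). □

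To use Lemma 7, we need a valid pair with $Nr$ small, and we need to know the approximate cost of the far inliers. A single index provides both. For $\Delta>0$ and $i\ge0$, define
$$r_i=\frac{\Delta}{2^i\ell},\qquad N_i=3\cdot2^i\ell,\qquad u_i=\sum_{p\in P\setminus O^*:\ d^*(p)>r_i}d^*(p).$$
Note that $N_ir_i=3\Delta$.

**Lemma 8** *If $\mathrm{opt}>0$, there is an index $i\in[\lceil\mathrm{opt}/\Delta\rceil]$ such that $(i-1)\Delta\le u_i\le i\Delta$ and $(r_i,N_i)$ is valid.*

**Proof** Let $i$ be the least positive integer with $u_i\le i\Delta$. Since every $u_h$ is at most $\mathrm{opt}$, we have $i\le\lceil\mathrm{opt}/\Delta\rceil$. By minimality, $u_h\ge h\Delta$ for $0\le h<i$. In particular, $u_i\ge u_{i-1}\ge(i-1)\Delta$.

Let $E$ be the set of inliers with $d^*(p)>r_i$. Group its points by the least $h\geq 0$ with $d^*(p)>r_h$. Group $h$ has total distance $u_h-u_{h-1}$, where $u_{-1}=0$, and each of its points satisfies $r_i\le2^{h-i}d^*(p)$. Thus
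$$r_i|E|\le\sum_{h=0}^i2^{h-i}(u_h-u_{h-1})=u_i-\sum_{h=0}^{i-1}2^{h-i}u_h\le\Delta\Bigl(i-\sum_{h=0}^{i-1}h2^{h-i}\Bigr)<2\Delta,\tag{4}$$
where the last step uses $\sum_{h<i}h2^h=(i-2)2^i+2$. The number of far points is therefore at most $|E|+\ell\le2^{i+1}\ell+\ell\le N_i$. □

Running Algorithm 1 with accuracy $1/2$ and a subroutine from Lemma 2 gives a $\beta$-approximation for $k$-MEDOUT, where $\beta$ is an absolute constant. This step does not use `Clustering`. Algorithm 3 starts from the resulting estimate.

> **Algorithm 3: The reduction with $O(1/\varepsilon)$ calls**
>
> **Input:** An instance, $\varepsilon$, and `Clustering`. **Output:** A solution.
>
> 1. Compute a $\beta$-approximate solution as above, and let $L$ be its cost. If $L=0$, return it.
> 2. Set $\Delta\leftarrow\varepsilon L/(1505\beta)$.
> 3. For $i=1,\dots,\lceil1505\beta/\varepsilon\rceil$:
>    - Run Algorithm 2 with $(r_i,N_i)$. Skip this $i$ if it fails.
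>    - Find a plan of minimum balance among those of value at most $(i+1377)\Delta$. Skip this $i$ if none exists.
>    - Pad the plan's outlier set $O$ to size $\ell$, and run `Clustering` on $P\setminus O$.
> 4. Return the cheapest solution found.

**Proof (of Theorem 1)** We begin with the approximation ratio. We have $\mathrm{opt}\le L\le\beta\,\mathrm{opt}$, and we may assume $L>0$. The index $i$ of Lemma 8 is at most $\lceil L/\Delta\rceil$, so the loop reaches it. Algorithm 2 does not fail at this index, and Lemma 7 applies.

In (1), the far inliers contribute at most $u_i$ to the sum of the distances $d^*(p)$, and every other point contributes at most $r_i$. Hence
$$\mathrm{val}(\Pi^*)\le u_i+9N_i\cdot51r_i=u_i+1377\Delta\le(i+1377)\Delta.$$
The algorithm therefore finds a plan $\Pi$ of value at most $(i+1377)\Delta$ with $\mathrm{bal}(\Pi)\le\mathrm{bal}(\Pi^*)$.

The near inliers have total distance $\mathrm{opt}-u_i$, and the near points of $O^*$ have total distance at most $\ell r_i\le\Delta$. By (2),
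$$
\begin{aligned}
\mathrm{opt}_k(P\setminus O)&\le(i+1377)\Delta+126\Delta+(\mathrm{opt}-u_i)+\Delta\\
&\le\mathrm{opt}+1505\Delta\\
&\le(1+\varepsilon)\,\mathrm{opt},
\end{aligned}
$$
where the second step uses $u_i\ge(i-1)\Delta$ and the third uses $L\le\beta\,\mathrm{opt}$. So $O$ is $\varepsilon$-good, and the returned solution costs at most $\alpha(1+\varepsilon)\mathrm{opt}$.

We now bound the running time. There are $O(1/\varepsilon)$ iterations, each with at most one call to `Clustering`. Since $N_i\le2^{O(1/\varepsilon)}\ell$, Lemmas 4 and 6 bound the rest of the loop by $2^{c_\varepsilon\ell}k^{O(1)}n$.

By Theorem 2, step 1 takes $2^{O(\ell)}n^{O(1)}$ time with the deterministic subroutine of Lemma 2, and $2^{O(\ell)}k^{O(1)}n$ time with the randomized one. In the latter case, it is enough that the subroutine succeeds on one fixed $\tfrac12$-good set, which happens with probability at least $2/3$. □

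## The Lower Bound on the Preprocessing Time

We use Gap-ETH (Dinur 2016; Manurangsi and Raghavendra 2017) in its bounded-occurrence form, which follows by the linear-size reduction of Papadimitriou and Yannakakis (1991). It asserts the following for some constants $b\ge1$ and $\gamma,\delta\in(0,1)$. Consider 3-CNF formulas on $v$ variables, each occurring in at least one and at most $b$ clauses. No $O(2^{\delta v})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least a $\gamma$ fraction of the clauses.

**Proof (of Theorem 3)** Take such a formula with $m$ clauses, so that $v\le3m$ and $m\le bv$. Let $F$ be the set of $2v$ literals. The set $P$, disjoint from $F$, contains

- a *tag* for each literal, incident to that literal only,
- a point for each variable, incident to its two literals, and
- a point for each clause, incident to the literals of the clause.

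A point and a literal are at distance 1 if they are incident and at distance 3 otherwise. All other distinct pairs are at distance 2. This is a metric on $n=O(v)$ elements. Set $k=\ell=v$ and $\varepsilon_0=\gamma/(18b)$.

Suppose the formula is satisfiable. Opening the true literals and discarding the tags of the false ones shows that $\mathrm{opt}=2v+m\le7m$. Let $O$ be an $\varepsilon_0$-good set, padded to size $v$, and let $C$ be optimal for $P\setminus O$. Let $Y$ be the set of points at distance 3 from $C$, and put $w=|Y\setminus O|$. The cost is $\mathrm{opt}+2w$, so $w\le3.5\,\varepsilon_0m$.

The set $Y$ contains at least $v$ tags and has size at most $v+w$. It therefore contains at most $w$ points that are not tags, and $|O\setminus Y|=v-|Y|+w\le w$. In particular, at most $w$ variables have no literal in $C$. Since $|C|\le v$, at most $w$ variables have both literals in $C$.

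Set $x$ to true exactly when the tag of $\neg x$ lies in $O$. For all but $4w$ variables $x$, the set $C$ contains exactly one literal of $x$, and the tag of $\neg x$ lies in both or neither of $O$ and $Y$. For each such variable, the literal in $C$ is true. A violated clause thus has its point in $Y$ or contains an exceptional variable. Hence at most $w+4bw\le5bw<\gamma m$ clauses are violated.

Decoding and testing every set in the list would therefore distinguish the two kinds of formulas in $2^{o(v)}$ time, contradicting Gap-ETH. □

## Extensions to the $k$-Means Objective

In $k$-means with outliers, each distance in the objective of Definition 1 is squared. Our arguments bound distances point by point, so they carry over with different parameters. In this section, $\mathrm{opt}$ and $\mathrm{opt}_k$ refer to squared distances.

**Theorem 4** *Theorem 2 and the deterministic statement of Theorem 1 also hold for $k$-means with outliers, when `Clustering` is an $\alpha$-approximation for $k$-means. In particular, $O(1/\varepsilon)$ calls suffice.*

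**Proof** In Algorithm 1, set $N=\ell+\lceil(39/\varepsilon)^2\ell\rceil$, and analyze it with $r=(\varepsilon/39)\sqrt{\mathrm{opt}/\ell}$. This pair is valid. Consider the vector of distances of the points that are not discarded. Under the matching of Step 1, at most $\ell$ of its coordinates grow, each by at most $8r$. Step 2 deletes coordinates and adds at most $\ell$ new ones, each at most $5r$. The Euclidean norm of the final vector is thus at most
$$\sqrt{\mathrm{opt}}+13r\sqrt\ell=(1+\varepsilon/3)\sqrt{\mathrm{opt}}.$$
Its square is at most $(1+\varepsilon)\mathrm{opt}$, and the overhead remains $k^2(2/\varepsilon)^{O(\ell)}$.

For Algorithm 3, obtain $L$ from this reduction and a deterministic polynomial-time $O(1)$-approximation for metric $k$-means (Ahmadian et al. 2020). Define
$$\mathrm{val}(\Pi)=\sum_{p\in R\setminus O}\bigl(d(p,\phi(p))+21r\bigr)^2,\qquad r_i=2^{-i}\sqrt{\Delta/\ell},\qquad N_i=3\cdot4^i\ell,$$
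so that $N_ir_i^2=3\Delta$. Let $u_i$ be the sum of $d^*(p)^2$ over the inliers with $d^*(p)>r_i$.

Lemmas 4 and 5 do not involve the objective, and the proof of Lemma 6 applies to the new value. The pointwise bounds in the proof of Lemma 7 give (1) and (2) with every summand squared and with $2N(21r)^2$ as the middle term.

Choose $i$ and $E$ as in Lemma 8. Using $r_id^*(p)\le2^{h-i}d^*(p)^2$ in the calculation (4) gives
$$\sum_{p\in E}r_id^*(p)<2\Delta.$$
Hence $|E|\le2\Delta/r_i^2=2\cdot4^i\ell$, so $(r_i,N_i)$ is valid. Expanding the squares in (1) yields
$$\mathrm{val}(\Pi^*)\le u_i+100\sum_{p\in E}r_id^*(p)+9N_i(51r_i)^2\le u_i+c_1\Delta,$$
where $c_1=200+27\cdot51^2$. With the value bound $(i+c_1)\Delta$ in Algorithm 3, inequality (2) gives $\mathrm{opt}_k(P\setminus O)\le\mathrm{opt}+c_2\Delta$, where $c_2=c_1+6\cdot21^2+2$. Replacing $1505$ by $c_2$ in the algorithm completes the proof. □

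## Conclusions

For $k$-median and $k$-means with outliers, $O(1/\varepsilon)$ calls to an outlier-free algorithm preserve its ratio up to a factor $1+\varepsilon$. For constant $\varepsilon$, the preprocessing is polynomial in $k$ and $n$ and single-exponential in $\ell$. Under Gap-ETH, this dependence on $\ell$ is the best possible for reductions that list their candidates in advance.

We do not know whether $\Omega(1/\varepsilon)$ calls are necessary, or whether $c_\varepsilon$ can be made polynomial in $1/\varepsilon$. Our exchanges also move centers and change cluster sizes, so they do not cover the size-constrained variants treated by Zhang et al. (2026). The best overhead for those variants remains open.
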